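# How Closely Can Kernel Regression Match Bayesian In-Context Learning? Three Sharp Rates on Finite Input Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) has been explained both as Bayesian inference and as kernel regression. Han et al. (2025) connect the two views by an error bound whose vanishing term is $n^{-1/2}$ for $n$ demonstrations. In this paper, we determine how far that rate can be improved by choosing the most favorable pre-training distribution. We consider a finite input set and mixtures of i.i.d. tasks whose probabilities are bounded below, and we require agreement with Bayesian inference at both $n$ and $2n$ demonstrations. A lookup table, which averages labels within the cells of a partition, has best mean error $\Theta(1/n)$. Every other nonnegative kernel has best error $\Theta(n^{-1/2})$. Every kernel that is not a lookup table, whatever its signs, has error $\Omega(n^{-3/4})$. This last bound is sharp: for each large $n$ we construct a hidden Markov model on which the kernel of Han et al. attains it. The dependence on $n$ is necessary. For any fixed mixture giving positive weight to full-support tasks, only a lookup table can have error $o(n^{-1/2})$.

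## 1 Introduction

Large language models can solve a task after reading a few demonstrations in their prompt (Brown et al., 2020). One account of this ability is statistical: the model infers a latent task and outputs the Bayesian prediction (Xie et al., 2022). Another is algorithmic: the model takes a similarity-weighted vote over the labels,

$$
\hat{\mathbf y}_n=\frac{\sum_{i=1}^n \mathbf e(y_i)K(x_{\rm test},x_i)}{\sum_{i=1}^n K(x_{\rm test},x_i)},\tag{1}
$$

where $\mathbf e(y)$ is a one-hot vector. Han et al. (2025) join these accounts for mixtures of hidden Markov models (HMMs). Their Theorem 1 bounds the difference between the two predictions by a bias term $\eta^2\epsilon_\theta$ plus a term of order $n^{-1/2}$.

However, $n^{-1/2}$ is also the size of the sampling error. Any two root-$n$ consistent estimators agree to this order, however differently they use the data. A faster rate would show that the vote and the posterior respond to the demonstrations in the same way.

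In this work, we ask *how closely a given kernel regression can match Bayesian inference when the pre-training distribution is chosen in its favor.* A lower bound for this question must rule out all pre-training distributions at once, including discrete ones and those whose inputs carry information about the task. Under the assumptions of Section 3, and measured at the two lengths $n$ and $2n$, the answer is as follows.

| Kernel | Smallest possible error |
|---|---|
| Lookup table | $\Theta(n^{-1})$ |
| Any other kernel | $\Omega(n^{-3/4})$ |
| Whitened, with constants in the feature span, and not a lookup table | $\Theta(n^{-3/4})$ |
| Nonnegative, and not a lookup table | $\Theta(n^{-1/2})$ |

Section 4 states these results and their consequences. Section 5 shows that the kernel of Han et al. itself reaches $n^{-3/4}$, and that the second prompt length is needed. Proofs are in Appendix A. They do not rely on the theorem of Han et al.

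## 2 Related Work

### 2.1 In-Context Learning

The latent-task HMM setting is due to Xie et al. (2022). Falck et al. (2024) test whether language models are Bayesian through the martingale property, which relates predictions at different prompt lengths. Our use of two lengths follows that idea. Kang et al. (2026) construct multi-layer Transformers that approximate posterior predictive distributions. Arda et al. (2026) analyze the regret of attention and state-space predictors against the Bayes rule. Those two analyses start from a specified statistical model, whereas we minimize over the prior.

### 2.2 When Is a Kernel Rule Bayesian?

The closest results we know concern exact agreement, without covariates. West (1991) studies whether kernel density estimates can be coherent predictive distributions. Berti et al. (2023) construct exchangeable sequences with kernel predictive rules. Sariev and Savov (2024) prove the converse, which on a finite alphabet says that the nonnegative reinforcement kernel must come from a partition. Our lookup tables are the regression analogue. We go beyond exact characterization by finding the order of the smallest possible error, and we allow signed and asymmetric kernels. The exponent $3/4$ arises only for signed kernels.

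Several ingredients are classical. The conflict between being unbiased and being Bayes (Blackwell and Girshick, 1954) underlies our $1/n$ bound. The symmetry forced on the kernel parallels Cohen's (1966) theorem on admissible linear estimators. We use integration by parts in the spirit of Brown (1971) and Stein (1981), and smooth compactly supported priors as in Bickel (1981).

### 2.3 Associating Attention with Kernel Regression

Tsai et al. (2019) describe attention as a kernel smoother, and Collins et al. (2024) show how pre-training adapts its window. Ching et al. (2026) obtain minimax rates for in-context nonparametric regression. Such rates measure distance to the true regression function. We measure distance to the Bayesian prediction, which can be much smaller.

## 3 Formulation

### 3.1 Preliminaries: Tasks and Hidden Markov Models

Let $\mathcal X$ be a finite set of inputs, such as token sequences of a given length. The labels are $1,\dots,m$, with $m\ge2$. A *task* is a law $P$ of an input–label pair, and a *pre-training distribution* is a prior $\pi$ over tasks.

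An HMM mixture gives such a prior when each label is followed by a delimiter that returns the chain to the start state of the current task. Conversely, every finitely supported prior arises in this way. To see this, begin each input with a marker token, and let the state record the task and the prefix of the current demonstration.

### 3.2 In-Context Learning

Write $S_n=(x_i,y_i)_{i\le n}$, and let $\mathbf y^{\rm B}_n$ be the conditional law of the test label given $S_n$ and $x_{\rm test}$. A *kernel* is any real matrix $K=(K_{xz})_{x,z\in\mathcal X}$ with no zero row. Its *gap* is

$$
\Delta_n(K,\pi)=\mathbb E\min\{1,\|\hat{\mathbf y}_n-\mathbf y^{\rm B}_n\|_\infty\}.
$$

The expectation covers the task and the prompt. The integrand is $1$ when the denominator of (1) vanishes.

The *blocks* of $K$ are the connected components of the undirected graph that joins $x$ and $z$ whenever $K_{xz}\ne0$. We single out two kinds of kernel.

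- $K$ is a **lookup table** if each row is constant on its own block. Then (1) returns the label frequencies in the block of the test input.
- $K$ is **whitened** if $K_{xz}=\varphi(x)^\top\Sigma^{+}\varphi(z)$ for a feature map $\varphi$ whose coordinates span a space containing the constants. Here $\Sigma=\sum_xp_x\varphi(x)\varphi(x)^\top$ for a positive input law $p$, and $\Sigma^+$ is the pseudo-inverse.

Han et al. use the second formula with $\varphi(x)=\mathrm{vec}(T_x)$. The matrix $T_x$ is the product of $\mathrm{diag}(\mathbf p_o)T$ over the tokens $o$ of $x$, where $T$ is the transition matrix and $\mathbf p_o$ lists the emission probabilities of $o$. As in their proof, $\Sigma$ is the uncentered second moment.

### 3.3 Assumptions

**Assumption 1 (One Task per Prompt).** A task $P$ is drawn from $\pi$. Given $P$, the demonstrations and the test pair are i.i.d. with law $P$.

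**Remark:** tasks may have different input laws. The prior need not have a density, and there is no limit on the number of tasks or hidden states.

**Assumption 2 (Noise Floor).** Every task satisfies $P(x,y)\ge\gamma$ for all $x,y$, where $\gamma>0$ is fixed.

**Remark:** some condition of this kind is needed. If every label is always $1$, every positive kernel is exactly Bayesian.

## 4 Theoretical Analysis

### 4.1 The Best Possible Agreement

Define

$$
\Gamma_n(K)=\inf_\pi\ \max\{\Delta_n(K,\pi),\ \Delta_{2n}(K,\pi)\},
$$

where the infimum is over all priors satisfying Assumptions 1 and 2. The prior may depend on both $K$ and $n$.

**Theorem 1.** *Fix $\mathcal X$, $m$, $\gamma$ and a kernel $K$. There are $c,C>0$ such that the following hold for all sufficiently large $n$.*

*(a) Lower bounds:*

$$
\Gamma_n(K)\ge
\begin{cases}
c\,n^{-1}&\text{for every }K,\\
c\,n^{-3/4}&\text{if }K\text{ is not a lookup table},\\
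c\,n^{-1/2}&\text{if }K\text{ is nonnegative and not a lookup table}.
\end{cases}
$$

*Each bound is uniform over any compact set of kernels that satisfy its hypothesis and have the same blocks.*

*(b) Upper bounds, provided $\gamma$ is small enough in terms of $K$ and $m$:*

$$
\Gamma_n(K)\le
\begin{cases}
C\,n^{-1}&\text{if }K\text{ is a lookup table},\\
C\,n^{-3/4}&\text{if }K\text{ is whitened},\\
C\,n^{-1/2}&\text{for every }K.
\end{cases}
$$

*These bounds are attained by finite HMM mixtures.*

The uniformity in (a) allows the kernel to vary with the pre-training distribution, as it does in Han et al. When the distribution is held fixed, the intermediate rate disappears and Assumption 2 can be weakened.

**Theorem 2.** *Under Assumption 1, fix a prior $\pi$ that gives positive probability to tasks of full support. Let $\mathcal F$ be a compact set of kernels containing no lookup table. Then there is $c>0$ such that, for all sufficiently large $n$,*

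$$
\inf_{K\in\mathcal F}\Delta_n(K,\pi)\ge c\,n^{-1/2}.
$$

The exponent $3/4$ can be understood from the upper-bound construction, which spreads the tasks over a region of radius $r$ around uniform labels. The posterior shrinks its estimate by about $1/(nr)$, and the vote does not. The vote reacts to chance imbalances among the inputs by about $r/\sqrt n$, and the posterior corrects for them. The two errors balance at $r=n^{-1/4}$.

The lower bound shows that no other prior avoids this trade-off. A small gap forces the prior to be nearly invariant under certain flows on the space of tasks. It also forces the posterior mean to nearly solve the equations saying that kernel regression is consistent. Below $n^{-3/4}$, these requirements conflict in one of the first three derivatives along the flows, unless $K$ is a lookup table.

### 4.2 Insights Provided by the Bounds

**Attention Weights as Kernels.** Softmax weights are strictly positive, so they form a lookup table only when attention is uniform. Under our assumptions, any other fixed softmax vote whose scores depend only on the two inputs has best error $\Theta(n^{-1/2})$. For such votes, no choice of pre-training distribution improves the rate stated by Han et al.

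**The Role of Negative Weights.** Han et al. draw an analogy between their kernel and attention weights. Theorem 1 separates the two. Outside lookup tables, a whitened kernel reaches $n^{-3/4}$ and a nonnegative kernel cannot.

**Graded Similarity.** The appeal of (1) is that more similar demonstrations receive more weight. A lookup table has no such grading. By Theorem 2, a fixed graded vote differs from the posterior of a fixed full-support mixture by at least the order of the sampling error.

**Remaining Challenges.** For signed kernels that are neither whitened nor lookup tables, Theorem 1 places $\Gamma_n$ between $n^{-3/4}$ and $n^{-1/2}$. We do not determine the exponent of each such kernel.

## 5 Analysis of Examples

### 5.1 Does the HMM Kernel Itself Reach the Bound?

Inputs have the form $(\#,z)$ with $z\in\{-1,0,1\}$. A task is specified by two label laws $q_+$ and $q_-$, and has its own copy of the following states.

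1. The start state emits $\#$ and moves to $s_+$ or $s_-$ with equal probability.
2. State $s_\pm$ emits $z$ with probability $(1\pm z)/3$ and moves to label state $y$ with probability $q_\pm(y)$.
3. Label state $y$ emits $y$ and moves to the delimiter state.
4. The delimiter state emits the delimiter and returns to the start state.

All tasks have the same input law, so the bias term of Han et al. is zero.

**Proposition 1.** *For every sufficiently large $n$, some finite mixture of these tasks satisfies Assumption 2 with $\gamma=1/(6m)$, has kernel*

$$
\mathrm{vec}(T_{(\#,z)})^\top\Sigma^+\,\mathrm{vec}(T_{(\#,z')})=1+\tfrac32zz',
$$

*and has $\max\{\Delta_n,\Delta_{2n}\}=\Theta(n^{-3/4})$.*

### 5.2 Why Are Two Prompt Lengths Needed?

At a single length, the shrinkage of a prior can be tuned to imitate the smoothing of a kernel.

**Proposition 2.** *Let $K_{zz'}=1+\frac34zz'$ on $\{-1,0,1\}$. For every sufficiently large $n$, some prior satisfying Assumption 2 with $\gamma=1/(6m)$ has $\Delta_n=O(n^{-3/4})$.*

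This kernel is positive and is not a lookup table. By Theorem 1, the same prior has $\Delta_{2n}=\Omega(n^{-1/2})$. Close agreement at one length can therefore be lost when the prompt is doubled.

## 6 Conclusions and Future Work

We have determined how far the $n^{-1/2}$ agreement between kernel regression and Bayesian ICL can be improved on finite input sets with a noise floor. Apart from lookup tables, it cannot be improved for nonnegative kernels or for a fixed pre-training distribution. With signed kernels and a distribution chosen for the prompt length, it improves to $n^{-3/4}$ and no further. A natural next question is how these exponents change when several votes are combined or composed.

## 7 Limitations

The input set is fixed while $n$ grows, so inputs eventually repeat. The lower-bound constants come from compactness and are not explicit. Our kernels depend only on the inputs, as in (1), whereas attention in a trained model may also depend on labels and positions. The results concern this explanation of ICL and are not lower bounds for general Transformers.

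## Appendix A. Proofs

### A.1 Notation and a Basic Inequality

In A.1–A.5, recode a label as $y=1$ if it is the first label and as $y=0$ otherwise. The Bayesian predictor still sees the original labels. Put $\mathcal W=\mathcal X\times\{0,1\}$. Let $P\in\mathbb R^{\mathcal W}$ be the recoded task, and let $\hat P$ be the empirical law of the recoded demonstrations $W_1,\dots,W_n$. Let $\mathcal P$ be the compact convex set of laws on $\mathcal W$ with all entries at least $\gamma$. Kernels range over a bounded set, and constants $C$ do not depend on $n$ or $\pi$.

With $p_x=P(x,0)+P(x,1)$, define

$$
\zeta_x(z,y)=K_{xz}\big(yp_x-P(x,1)\big),\qquad X_x=\sum_{w}P(w)\zeta_x(w)\,\partial_w,
$$

$$
G_x(P)=\sum_wP(w)\zeta_x(w)=\sum_zK_{xz}\big[P(x,0)P(z,1)-P(x,1)P(z,0)\big].\tag{2}
$$

Thus $X_x$ is a polynomial vector field on $\mathbb R^{\mathcal W}$, and $G_x$ is a quadratic form. Put $G_\phi=\sum_x\phi_xG_x$ for $\phi\in\mathbb R^{\mathcal X}$, and put $M_x=\sum_w(\hat P-P)(w)\zeta_x(w)$.

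For every function $H$ of $S_n$,

$$
\big|\mathbb E[(G_x(P)+M_x)H]\big|\le C\Delta_n\sup|H|.\tag{3}
$$

To prove this, let $\hat N=\frac1n\sum_iK_{xx_i}y_i$ and $\hat Z=\frac1n\sum_iK_{xx_i}$. Then $G_x(P)+M_x=p_x\hat N-P(x,1)\hat Z$. The Bayesian probability $B$ of the first label at $x$ satisfies $\mathbb E[P(x,1)\mid S_n]=B\,\mathbb E[p_x\mid S_n]$. The expectation in (3) therefore equals $\mathbb E[p_x(\hat N-B\hat Z)H]$. Now $|\hat N-B\hat Z|\le C\min\{1,|\hat N/\hat Z-B|\}$, with the minimum read as $1$ if $\hat Z=0$. Since $p_x$ is the probability that $x_{\rm test}=x$ given the task, (3) follows.

### A.2 What a Small Gap Implies

In this subsection Assumption 2 holds. Write $\varepsilon=\max\{\Delta_n,\Delta_{2n}\}$, $\delta=\varepsilon+1/n$ and $\bar P=\mathbb E[P\mid S_n]$.

**Lemma 1.** *Suppose $\varepsilon\le n^{-1/2}$. Then $\mathbb E|G_x(\bar P)|\le C\delta$. Moreover, if $H\in C^2(\mathbb R^{\mathcal W})$ and $h_j=\sup\|\nabla^jH\|$, then*

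$$
\big|\mathbb E(X_xH)(\hat P)\big|\le C\big(n\varepsilon h_0+n^{-1/2}h_1+n^{-1}h_2\big).\tag{4}
$$

*Proof.* Apply (3) at length $2n$ to a function $H$ of the first $n$ demonstrations. Averaging over the other $n$ gives $|\mathbb E[(G_x(P)+M_x/2)H]|\le C\varepsilon\sup|H|$. Combining this with (3) at length $n$ separates the two terms:

$$
|\mathbb E[G_x(P)H]|+|\mathbb E[M_xH]|\le C\varepsilon\sup|H|.\tag{5}
$$

Taking $H$ to be the sign of $\mathbb E[G_x(P)\mid S_n]$ bounds the mean absolute value of that conditional expectation by $C\varepsilon$. Since $G_x$ is quadratic, $G_x(\bar P)$ differs from it by at most $C\,\mathbb E[|P-\bar P|^2\mid S_n]$. Also,

$$
\mathbb E|P-\bar P|^2\le\mathbb E|P-\hat P|^2\le1/n.
$$

This proves the first claim, and also gives $\mathbb E|G_x(P)|\le Cn^{-1/2}$.

For (4), condition on $P$. Put $\bar\zeta=\zeta_x-G_x(P)$, which has mean zero, and $\hat P^-=\hat P-\mathbf e(W_1)/n$, which is independent of $W_1$. Symmetry and Taylor's theorem give

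$$
\begin{aligned}
n\,\mathbb E[M_xH(\hat P)\mid P]
&=n\,\mathbb E\big[\bar\zeta(W_1)\big(H(\hat P)-H(\hat P^-)\big)\mid P\big]\\
&=\sum_wP(w)\bar\zeta(w)\,\mathbb E[\partial_wH(\hat P)\mid P]+O(h_2/n).
\end{aligned}
$$

The coefficients $P(w)\bar\zeta(w)$ differ from those of $X_x$ at $\hat P$ by $O(|\hat P-P|+|G_x(P)|)$. This has mean $O(n^{-1/2})$. Average over $P$ and apply (5). ∎

**Lemma 2.** *Consider kernels $K_n$, priors $\pi_n$ and numbers $t=t_n\ge n^{-1/2}$ with $tn\delta\to0$. For large $n$, there is a point $P_n$ within $O(n^{-1/2})$ of $\mathcal P$ such that*

$$
t^j\,|X_{a_1}\cdots X_{a_j}G_\phi(P_n)|\le C\Big(\delta+n^{-1/2}\big(|\nabla G_\phi(P_n)|+t\big)+t^4\Big)\tag{6}
$$

*for all $|\phi|\le1$, all $0\le j\le3$ and all $a_1,\dots,a_j\in\mathcal X$.*

*Proof.* The hypotheses give $t\to0$ and $\delta=o(n^{-1/2})$. For a constant $L$, let

$$
A=\{Q\in\mathcal P:\ \max_x|G_x(Q)|\le L\delta\}.
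$$

We have $\bar P\in\mathcal P$ and $\mathbb E|\hat P-\bar P|\le2n^{-1/2}$. By Lemma 1 and Markov's inequality, $\hat P$ is within $L/\sqrt n$ of $A$ with probability at least $1-C/L$.

Mollifying an indicator gives a function $H$ with values in $[0,1]$ that equals $1$ within distance $L/\sqrt n$ of $A$ and $0$ beyond distance $(L+2)/\sqrt n$. It satisfies $h_j\le Cn^{j/2}$ for $j\le2$, with $C$ independent of $L$.

Multiply the fields $X_a$ by a fixed smooth cutoff equal to $1$ near the probability simplex, and let $\Phi^a_s$ be their flows. For $|s|\le1$, the flows have bounded first and second derivatives. Hence composing $H$ with up to three of them preserves the bounds $h_j\le Cn^{j/2}$.

For any smooth $J$ we have $\frac d{ds}(J\circ\Phi_s^a)=X_a(J\circ\Phi_s^a)$. Let

$$
\Psi_s=\Phi^{a_3}_{s_3}\circ\Phi^{a_2}_{s_2}\circ\Phi^{a_1}_{s_1},\qquad s\in\{0,t,2t,3t\}^3.
$$

Integrating (4) along the three flows in turn gives

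$$
|\mathbb EH(\Psi_s\hat P)-\mathbb EH(\hat P)|\le Ctn\delta\to0.
$$

There are at most $64|\mathcal X|^3$ maps $\Psi_s$. Fix $L$ large. By a union bound, some value $P_n$ of $\hat P$ has every $\Psi_sP_n$ within $(L+2)/\sqrt n$ of $A$.

On the segment from $\Psi_sP_n$ to its nearest point of $A$, the gradient of $G_\phi$ has norm at most $|\nabla G_\phi(P_n)|+Ct$. Hence

$$
|G_\phi(\Psi_sP_n)|\le C\delta+Cn^{-1/2}\big(|\nabla G_\phi(P_n)|+t\big).
$$

The cubic Taylor polynomial of $s\mapsto G_\phi(\Psi_sP_n)$ obeys the same bound on the grid, up to $Ct^4$. The coefficients of a cubic polynomial in $s/t$ are bounded by a constant times its maximum on $\{0,1,2,3\}^3$. The coefficient of $s_1\cdots s_j$ is $X_{a_1}\cdots X_{a_j}G_\phi(P_n)$, which gives (6). ∎

### A.3 Only Lookup Tables Satisfy the Constraints

**Lemma 3.** *Let $P_*$ have positive entries. Either of the following conditions implies that $K$ is a lookup table.*

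*(a) $K$ is nonnegative, and $G_x=X_aG_x=0$ at $P_*$ for all $a,x$.*

*(b) There are kernels $K_n\to K$ with the same blocks as $K$, points $P_n\to P_*$ and positive numbers $t=t_n\to0$ such that, at $(K_n,P_n)$,*

$$
X_{a_1}\cdots X_{a_j}G_{\phi_n}=o\big(t^{2-j}(|\nabla G_{\phi_n}|+t)\big)\tag{7}
$$

*for all $0\le j\le3$, all $a_1,\dots,a_j$ and every bounded sequence $\phi_n$.*

*Proof.* Near $P_*$, put

$$
f_x=\frac{P(x,1)}{p_x},\qquad v_x=f_x(1-f_x),\qquad Z_x=\sum_zK_{xz}p_z,
$$

$$
D_a=\frac{X_a}{p_a},\qquad g_x=\frac{G_x}{p_x}=\sum_zK_{xz}p_z(f_z-f_x).
$$

Direct differentiation gives

$$
D_aP(z,y)=P(z,y)K_{az}(y-f_a),\qquad D_ap_z=p_zK_{az}(f_z-f_a),\qquad D_af_z=K_{az}v_z,
$$

$$
D_ag_x=\sum_zp_zK_{az}K_{xz}\big[v_z+(f_z-f_a)(f_z-f_x)\big]-K_{ax}Z_xv_x.\tag{8}
$$

By the product rule, (7) also holds with $D$ in place of $X$. At $(K,P_*)$ we have $g_x=D_ag_x=0$ in both cases, and also $D_{a'}D_ag_x=0$ in case (b). The hypotheses are unaffected by multiplying rows by constants that converge to nonzero limits, taken positive in case (a).

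**Step 1: the kernel can be made symmetric.** For $a=x$, the sum in (8) is positive, because row $x$ is nonzero. Thus $K_{xx}Z_x>0$ at $P_*$. Divide row $x$ of $K$ and of each $K_n$ by the value of $Z_xv_x$ at $(K,P_*)$. Now $Z_xv_x=1$ there, and (8) becomes

$$
K_{ax}=\sum_zp_zK_{az}K_{xz}\big[v_z+(f_z-f_a)(f_z-f_x)\big].\tag{9}
$$

In particular, $K$ is symmetric.

In case (a), the matrix $R_{xz}=K_{xz}p_z/Z_x$ is stochastic and irreducible on each block. Every vector that it fixes is therefore constant on blocks. The equation $g=0$ says $Rf=f$, so $f$ is constant on blocks. Equation (9) then says $RK=K$. So the columns of $K$, and by symmetry its rows, are constant on blocks. This proves (a).

From now on assume (b), and suppose that $K$ is not a lookup table.

**Step 2: on some block, $f=1/2$ and $K$ is a multiple of a projection kernel.** By symmetry and (8), the identity

$$
D_ag_x-D_xg_a=K_{ax}(Z_av_a-Z_xv_x)
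$$

holds for all $P$. Differentiating it shows that, at $P_*$, each $D_{a'}(Z_xv_x)$ is constant as $x$ ranges over a block.

Consider the direction $\sum_ap_aD_a$ at $P_*$. By symmetry and $g=0$, it changes $P(z,y)$ at rate $P(z,y)Z_z(y-f_z)$. It therefore leaves $p$ fixed and changes each $f_z$ at rate $Z_zv_z=1$. So it changes $Z_xv_x$ at rate

$$
Z_x(1-2f_x)=\frac1{f_x}-\frac1{1-f_x}.
$$

This is strictly decreasing in $f_x$, so $f$ is constant on each block.

It follows that $D_ap=0$ and $D_a(Z_xv_x)=(1-2f_x)K_{ax}$ at $P_*$. Choose a block $\mathcal C$ on which some row is not constant. On that block $f=1/2$, and hence $Z=4$.

For $a,x\in\mathcal C$, the field $D_a$ and the form $G_x$ involve only coordinates in $\mathcal C$, both for $K$ and for $K_n$. We restrict to these coordinates. Divide $K$ by $4$, and rescale the rows of $K_n$ so that $Z_x=1$ at $(K_n,P_n)$. We still have $K_n\to K$. By (9), at $P_*$ the operator $\Pi=K\,\mathrm{diag}(p)$ is an orthogonal projection in $L^2(p)$. Its range $V$ contains the constants and a nonconstant function.

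**Step 3: comparison with an exact projection.** Now let $p,f$ denote the values at $P_n$. Let $\bar f$ be the $p$-weighted average of $f$ on $\mathcal C$, and put

$$
\bar v=\bar f(1-\bar f),\qquad \beta=f-\bar f,\qquad \sigma=|\beta|+t\to0.
$$

Since $\bar f\to1/2$, we have $v_x=\bar v+o(\sigma)$. By (7), $g_x$ and $D_ag_x$ are $o(t)$. For $F=\mathrm{diag}(\sqrt p)\,K_n\,\mathrm{diag}(\sqrt p)$, equation (8) thus gives

$$
FF^\top=F+o(\sigma),\qquad F\sqrt p=\sqrt p.
$$

So $F$ is symmetric and idempotent up to $o(\sigma)$. Symmetrize its compression to the orthogonal complement of $\sqrt p$, and round the eigenvalues to $0$ or $1$. This yields an orthogonal projection that fixes $\sqrt p$ and is within $o(\sigma)$ of $F$. Equivalently, there is a kernel $K_n'=K_n+o(\sigma)$ such that $\Pi_n=K'_n\,\mathrm{diag}(p)$ is an orthogonal projection in $L^2(p)$ onto a space $V_n$ containing the constants. Also $\Pi_n\to\Pi$.

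The relation $g=o(t)$ now gives $\Pi_n\beta=\beta+o(\sigma)$. Put $b_n=\Pi_n\beta/\bar v$, which has $p$-mean zero. Define $Q_n(z,1)=p_z\bar f$ and $Q_n(z,0)=p_z(1-\bar f)$.

For $k\in V_n$, let $D[k]=\sum_ap_ak_aD_a$, with the coefficients $p_ak_a$ held constant. At $(K'_n,Q_n)$, this field has components $Q_n(z,y)k_z(y-\bar f)$. Therefore

$$
P_n=Q_n+D[b_n]\big|_{(K_n',Q_n)}+o(\sigma).\tag{10}
$$

**Step 4: the cubic term.** In this step use the kernel $K'_n$ and the inner product of $L^2(p)$, and write $h^\perp=h-\Pi_nh$. Parametrize points by $P(\cdot,0)=\alpha\,Q_n(\cdot,0)$ and $P(\cdot,1)=\omega\,Q_n(\cdot,1)$. For $\phi\in V_n$, equation (2) gives

$$
\begin{aligned}
G_\phi/\bar v&=\langle\phi\alpha,\Pi_n\omega\rangle-\langle\phi\omega,\Pi_n\alpha\rangle\\
&=\langle\alpha^\perp,\phi\,\Pi_n(\omega-1)\rangle-\langle\omega^\perp,\phi\,\Pi_n(\alpha-1)\rangle.
\end{aligned}\tag{11}
$$

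This is bilinear in $\alpha-1$ and $\omega-1$, so $\nabla G_\phi(Q_n)=0$.

Take $b,k\in V_n$. Starting at $Q_n$, follow $D[b]$ for time $s$ and then $D[k]$ for time $u$. Both $\log\alpha$ and $\log\omega$ remain in $V_n$, because their time derivatives are combinations of rows of $K_n'$. To first order they equal $-\bar fw$ and $(1-\bar f)w$, where $w=sb+uk$. Hence, up to third-order terms,

$$
\alpha^\perp=\tfrac12\bar f^2(w^2)^\perp,\qquad \omega^\perp=\tfrac12(1-\bar f)^2(w^2)^\perp.
$$

Substituting in (11) gives

$$
G_\phi=\tfrac12\bar v^2\langle(w^2)^\perp,\phi w\rangle+O\big((|s|+|u|)^4\big).
$$

Thus, at $(K_n',Q_n)$,

$$
D[k]^2G_\phi=0,\qquad D[b]D[k]^2G_\phi=\bar v^2\Lambda_n(b,k,\phi),\tag{12}
$$

where

$$
\Lambda_n(b,k,\phi)=2\langle(bk)^\perp,k\phi\rangle+\langle(k^2)^\perp,b\phi\rangle.
$$

Let $\Lambda$ be the same expression for the limiting projection $\Pi$.

**Step 5: the contradiction.** We claim that some nonconstant $b\in V$ satisfies $\Lambda(b,k,\phi)=0$ for all $k,\phi\in V$. Put $k_n=\Pi_nk$ and $\phi_n=\Pi_n\phi$. Steps 3 and 4 give $\nabla G_{\phi_n}=O(\sigma)$ at $(K_n,P_n)$. After passing to a subsequence, one of two cases holds.

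- *Case $|\beta|=O(t)$.* Then $\sigma=O(t)$, so (7) with $j=3$ shows that all third derivatives of $G_{\phi_n}$ along the fields tend to zero. By (12) and continuity, $\Lambda$ vanishes identically on $V$. Any nonconstant $b\in V$ works.
- *Case $|\beta|/t\to\infty$.* Equation (7) with $j=2$ gives $D[k_n]^2G_{\phi_n}=o(\sigma)$ at $(K_n,P_n)$. By (10), (12) and Taylor's theorem, this quantity also equals $\bar v^2\Lambda_n(b_n,k_n,\phi_n)+o(\sigma)$. Let $b$ be a limit point of $b_n/\sigma$. It is nonzero and has mean zero, so it is nonconstant, and it satisfies the claim.

Taking $k=\phi=b$ gives $(b^2)^\perp=0$. Taking $\phi=b$ then gives $(bk)^\perp=0$ for every $k\in V$. So multiplication by $b$ preserves $V$. It is self-adjoint, so it commutes with $\Pi$, which means $K_{xz}(b_x-b_z)=0$ for all $x,z\in\mathcal C$. Since $\mathcal C$ is connected, $b$ is constant. This is a contradiction. ∎

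### A.4 Proof of Theorem 1(a)

Suppose one of the bounds fails on a compact set as in the statement. Along a subsequence there are then kernels $K_n\to K$ in that set, and priors $\pi_n$, for which $\varepsilon$ is of smaller order than the claimed rate.

*The rate $n^{-1}$.* Fix $x$. Take a smooth compactly supported $H$ that equals $\sum_zK_{xz}\log\frac{P(z,1)}{P(z,0)}$ on a small neighborhood of $\mathcal P$. On that neighborhood,

$$
X_xH=p_x\sum_z(K_n)_{xz}K_{xz}\ge c>0
$$

for large $n$. The function $X_xH$ is bounded, and $\hat P$ lies in the neighborhood with probability tending to one. But $n\varepsilon\to0$, so (4) gives $\mathbb E(X_xH)(\hat P)\to0$, a contradiction.

*The rate $n^{-3/4}$.* Here $\delta=o(n^{-3/4})$. Let $t$ be the geometric mean of $n^{-1/4}$ and $1/(n\delta)$. Then $tn\delta\to0$, $\delta=o(t^3)$ and $n^{-1/2}=o(t^2)$. The points of Lemma 2 converge along a subsequence to some $P_*\in\mathcal P$, and (6) implies (7). By Lemma 3(b), $K$ is a lookup table, a contradiction.

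*The rate $n^{-1/2}$.* Here $\delta=o(n^{-1/2})$. Let $t$ be the geometric mean of $n^{-1/2}$ and $1/(n\delta)$. Lemma 2 applies, and the right side of (6) is $o(t)$. So $G_x=X_aG_x=0$ at a limit point $P_*\in\mathcal P$. By Lemma 3(a), $K$ is a lookup table, a contradiction. ∎

### A.5 Proof of Theorem 2

Suppose instead that $\sqrt n\,\Delta_n(K_n,\pi)\to0$ along a subsequence with $K_n\to K\in\mathcal F$. A superscript $(n)$ marks quantities built from $K_n$. The others are built from $K$.

Apply (3) with $H=\operatorname{sign}G^{(n)}_x(\hat P)$. Since $M_x^{(n)}$ and $G_x^{(n)}(\hat P)-G_x^{(n)}(P)$ have mean absolute value $O(n^{-1/2})$, so does $G^{(n)}_x(P)$. Quadratic forms modulo $\pi$-almost sure equality form a finite-dimensional space, on which the $L^1$ and $L^\infty$ norms are equivalent. Hence $\sqrt n\,G^{(n)}_x(P)$ is uniformly bounded almost surely. In particular, $G_x(P)=0$ almost surely.

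We next show that if a polynomial $h$ vanishes $\pi$-almost surely, then so does $\tilde h=X_xh$. Use the bounded test function

$$
H=\tilde h(\hat P)\sin\big(\sqrt n\,h(\hat P)\big).
$$

For almost every $P$, the central limit theorem shows that $(\sqrt nM_x^{(n)},\sqrt n\,h(\hat P))$ converges in law to a centered Gaussian pair $(U_1,U_2)$. Since $G_x(P)=0$, its covariance is

$$
\sum_wP(w)\zeta_x(w)\,\partial_wh(P)=\tilde h(P).
$$

The second moments of $\sqrt nM_x^{(n)}$ are uniformly bounded. Using Gaussian integration by parts for $\mathbb E[U_1\sin U_2]$, we obtain

$$
\mathbb E[H\mid P]\to0,\qquad \mathbb E[\sqrt nM_x^{(n)}H\mid P]\to\tilde h(P)^2e^{-\operatorname{Var}(U_2)/2}.
$$

Multiply (3) by $\sqrt n$ and apply dominated convergence. The last limit has $\pi$-mean zero, so $\tilde h=0$ almost surely.

By induction, all polynomials $X_{a_1}\cdots X_{a_j}G_x$ with $j\le3$ vanish almost surely. They therefore vanish together at some $P_*$ with positive entries. The constant sequences $K$ and $P_*$ satisfy (7) for any $t_n\to0$. By Lemma 3(b), $K$ is a lookup table, contradicting $K\in\mathcal F$. ∎

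### A.6 Proof of Theorem 1(b)

We return to $m$ labels, and let $N\in\{n,2n\}$ be the prompt length. Let $\rho_r$ be the probability density proportional to $\prod_i(1-\theta_i^2/r^2)^2$ on the cube $|\theta_i|\le r$. It vanishes on the boundary, and $\mathbb E|\nabla\log\rho_r|=\int|\nabla\rho_r|\le C/r$.

*Whitened kernels.* Write $K_{xz}=\sum_j\phi_j(x)\phi_j(z)$, where the $\phi_j$ form an orthonormal basis of the feature span in $L^2(p)$. Let $\chi_1,\dots,\chi_{m-1}$ be an orthonormal basis of the mean-zero functions of a uniform label. Put

$$
\psi(x,y)=\big(\phi_j(x)\chi_l(y)\big)_{j,l},\qquad P_\theta(x,y)=\frac{p_x}{m}\big(1+\theta^\top\psi(x,y)\big),\qquad\theta\sim\rho_r.
$$

For small $r$, these tasks satisfy $P_\theta(x,y)\ge p_x/(2m)$, and $\mathbb E_\theta\psi=\theta$. With $\psi_i=\psi(x_i,y_i)$, define

$$
\hat\theta=\frac1N\sum_i\psi_i,\qquad U=\frac1N\sum_i\frac{\psi_i}{1+\theta^\top\psi_i}.
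$$

Here $NU$ is the gradient of the log-likelihood. Integrating the gradient of the posterior density gives

$$
\mathbb E[NU+\nabla\log\rho_r\mid S_N]=0.\tag{13}
$$

Given $\theta$, the vector $\hat\theta-\theta-U$ is an average of independent mean-zero terms of size $O(r)$. Therefore

$$
\mathbb E\big|\hat\theta-\mathbb E[\theta\mid S_N]\big|\le C\Big(\frac r{\sqrt N}+\frac1{Nr}\Big).\tag{14}
$$

All tasks share the input law, so the test input $x$ does not change the posterior. We also have $\mathbf 1[y_i=y]=\frac1m(1+\sum_l\chi_l(y)\chi_l(y_i))$. Hence, with $\hat Z=\frac1N\sum_iK_{xx_i}$,

$$
\mathbf y_N^{\rm B}(y)=\frac{1+\mathbb E[\theta\mid S_N]^\top\psi(x,y)}m,\qquad
\hat{\mathbf y}_N(y)=\frac{1+\hat\theta^\top\psi(x,y)/\hat Z}m.
$$

Since the feature span contains the constants, $\hat Z$ has mean $1$. Its variance is $O(1/N)$, so the event $\hat Z<1/2$ has probability $O(1/N)$. Off that event, replacing $\hat Z$ by $1$ costs at most

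$$
C\,\mathbb E\big[|\hat\theta|\,|\hat Z-1|\big]\le C(r+N^{-1/2})N^{-1/2}.
$$

Taking $r=n^{-1/4}$ in this bound and in (14) gives $\Delta_N=O(n^{-3/4})$.

*Lookup tables.* Take uniform inputs. Independently for each block, take the label law $q=\mathrm{softmax}(\theta)$ with $\theta\sim\rho_1$ in $\mathbb R^m$. Suppose the block contains $J$ demonstrations, of which $J_y$ have label $y$. As in (13),

$$
J_y-J\,\mathbb E[q_y\mid S_N]=-\mathbb E[\partial_y\log\rho_1\mid S_N].
$$

The count $J$ is binomial and independent of $\theta$. The gap on this block is thus at most $\Pr(J=0)+C\,\mathbb E[J^{-1};J\ge1]=O(1/N)$.

*Arbitrary kernels.* Since no row is zero, some positive input law $p$ has $\sum_zK_{xz}p_z\ne0$ for every $x$. Take the single task with this input law and independent uniform labels. The Bayesian prediction is uniform. The averaged denominator of (1) stays away from zero except with probability $O(1/N)$. The average of $K_{xx_i}(\mathbf 1[y_i=y]-1/m)$ has mean absolute value $O(N^{-1/2})$. So $\Delta_N=O(N^{-1/2})$.

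*Finitely many tasks.* Both gaps are determined by the joint law $\int P^{\otimes(2n+1)}d\pi(P)$. This is the average of a continuous map from a compact set into a finite-dimensional space. By Carathéodory's theorem, a finitely supported prior on the same set of tasks gives the same law. Section 3.1 realizes that prior as an HMM mixture. ∎

### A.7 Proofs of Propositions 1 and 2

Apply the construction for whitened kernels with $p$ uniform on $\{-1,0,1\}$, $\phi_1=1$, $\phi_2(z)=\sqrt{3/2}\,z$ and $r=n^{-1/4}$.

*Proposition 1.* The HMM of Section 5.1 generates $(z,y)$ with probability

$$
\frac13\Big(\frac{1+z}2q_+(y)+\frac{1-z}2q_-(y)\Big).
$$

So it realizes $P_\theta$ when $q_\pm=P_\theta(\cdot\mid z=\pm1)$. Use the finite prior from A.6.

The only nonzero entries of $T_{(\#,z)}$ lead from a task's start state to its label states, and they equal $P_\theta(z,y)$. These functions are affine in $z$, and their sum over $y$ is constant. At least one is nonconstant, because the finite prior preserves the second moments of $\theta$. The feature span is therefore exactly $\mathrm{span}\{1,z\}$, and the kernel is $1+\frac32zz'$. The upper bound follows from A.6 and the lower bound from Theorem 1(a). ∎

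*Proposition 2.* Write $\theta=(\theta',\theta'')$ for the coordinates belonging to $\phi_1$ and $\phi_2$. Use the prior proportional to $\rho_r(\theta)e^{-n|\theta''|^2/2}$. Its coordinates are independent. Each $|\partial_i\log\rho_r|$ increases with $|\theta_i|$, while the new factor does not, so we still have $\mathbb E|\nabla\log\rho_r|\le C/r$.

At $N=n$, identity (13) gains the term $-n(0,\theta'')$. The argument for (14) now shows that $\mathbb E[\theta\mid S_n]$ equals $(\hat\theta',\hat\theta''/2)$ up to a mean error of $O(n^{-3/4})$. The kernel $1+\frac34zz'$ equals $\phi_1(z)\phi_1(z')+\frac12\phi_2(z)\phi_2(z')$, so its vote uses exactly this vector in place of $\hat\theta$. Its denominator $\hat Z$ again has mean $1$, and the rest of the argument in A.6 applies unchanged. ∎
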